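\documentclass{amsart}
\usepackage{amsthm, amssymb, enumitem}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks

\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rmk}[thm]{Remark}

\newcommand{\mf}{\mathfrak}
\newcommand{\mc}{\mathcal}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\fp}{\mathbb{F}_p}
\newcommand{\zp}{\mathbb{Z}_p}
\newcommand{\al}{\alpha}
\newcommand{\ol}{\overline}
\newcommand{\one}{\mathbf{1}}
\newcommand{\M}{\mathrm{M}}
\newcommand{\Sym}{\mathrm{Sym}}
\newcommand{\Alt}{\mathrm{Alt}}
\newcommand{\Aut}{\mathrm{Aut}}
\newcommand{\cok}{\mathrm{cok}}
\newcommand{\rank}{\mathrm{rank}}
\newcommand{\supp}{\mathrm{supp}}

\begin{document}

\title[A criterion for universality of cokernels]{An exact criterion for universality of cokernels of $\alpha_n$-balanced random $p$-adic matrices with $n\alpha_n \to \infty$}
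\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $A(n)$ be an $\alpha_n$-balanced non-symmetric, symmetric or alternating random matrix over $\mathbb{Z}_p$. Jung, Lee and Yu showed that its cokernel has the universal limiting law when $\alpha_n = c\log n/n$ with $c>1$. Assuming only $n\alpha_n\to\infty$, we prove that universality holds if and only if, with probability tending to $1$, the reduction of $A(n)$ modulo $p$ has no nonzero left or right kernel vector with at most $1/\alpha_n$ nonzero coordinates. When such sparse kernel vectors occur, we find the asymptotic law of the rank modulo $p$ given the dimensions they span. We also find the law of the cokernel modulo $p^d$ on the event that the sparse kernel vectors modulo $p^d$ generate free modules. As an application, we treat matrices whose entries are units with probability $q_n\le 1/2$ and zero otherwise, where $nq_n\to\infty$, and determine the torsion of the cokernel above, inside and below the critical window $nq_n=\log n+O(1)$. For symmetric matrices the torsion is universal in this whole range.
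\end{abstract}
\maketitle

\section{Introduction} \label{Sec1}

Fix a prime $p$. For a commutative ring $R$, let $\mf{M}_n(R)$ be one of the spaces $\M_n(R)$, $\Sym_n(R)$, $\Alt_n(R)$ of all, symmetric or alternating $n\times n$ matrices. The \emph{defining entries} of such a matrix are, respectively, all its entries, those with $i\le j$, and those with $i<j$. A bar denotes reduction modulo $p$. For $\al\in(0,1/2]$, a random element $\xi$ of $\zp$ or $\bZ/p^d\bZ$ is \emph{$\al$-balanced} if $\ol\xi$ takes no value with probability greater than $1-\al$. A random matrix is \emph{$\al$-balanced} if its defining entries are independent and $\al$-balanced. Their laws may differ.

We start from the known limit laws. For a finite abelian $p$-group $H$, an integer $u\ge0$ and $\epsilon\in\{0,1\}$, put
\begin{gather*}
\mu_u(H)=\frac{1}{|H|^u|\Aut(H)|}\prod_{i>u}(1-p^{-i}), \qquad
\mu_{\Alt,\epsilon}(H)=\frac{|H|^{1-\epsilon}}{|\mathrm{Sp}(H)|}\prod_{i>\epsilon}(1-p^{1-2i}),\\
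\mu_{\Sym}(H)=\frac{\#\{\text{perfect symmetric pairings } H\times H\to\mathbb{C}^*\}}{|H||\Aut(H)|}\prod_{i\ge1}(1-p^{1-2i}).
\end{gather*}
Here $\mathrm{Sp}(H)$ is the automorphism group of a perfect alternating pairing on $H$, and $\mu_{\Alt,\epsilon}(H)=0$ if there is no such pairing. The following is the only result on cokernels that our proofs use.

\begin{thm} \label{thm_haar}
(\cite{FW89, Woo19, CKLPW15, BKLPR15}) The measures $\mu_u$, $\mu_{\Sym}$ and $\mu_{\Alt,\epsilon}$ have total mass $1$. They are the limits as $N\to\infty$ of the law of the torsion subgroup of the cokernel of a Haar-random matrix in $\M_{N\times(N+u)}(\zp)$, $\Sym_N(\zp)$ and $\Alt_{2N+\epsilon}(\zp)$, respectively. Almost surely, these cokernels have free rank $0$, $0$ and $\epsilon$.
\end{thm}

For integers $a,b\ge0$, with $a=b$ unless $\mf{M}_n=\M_n$, let $\nu_n^{a,b}$ be the law of $\zp^f\times H$, where $f$ and $H$ are as follows.
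\begin{enumerate}[label=(\alph*)]
\item (Non-symmetric case) $f=\max(a,b)$ and $H$ has law $\mu_{|a-b|}$.
\item (Symmetric case) $f=a$ and $H$ has law $\mu_{\Sym}$.
\item (Alternating case) $f=a+\epsilon$ and $H$ has law $\mu_{\Alt,\epsilon}$, where $\epsilon\equiv n-a \pmod 2$.
\end{enumerate}
We call a sequence of random matrices $A(n)\in\mf{M}_n(\zp)$ \emph{universal} if $\bP(\cok(A(n))\cong\Lambda)-\nu_n^{0,0}(\Lambda)\to0$ for every finitely generated $\zp$-module $\Lambda$.

For constant $\al$, universality is due to Wood \cite{Woo17, Woo19} and Nguyen--Wood \cite{NW25}. In the non-symmetric case, Nguyen and Wood \cite{NW22} allowed $n\al_n/\log n\to\infty$. Following work of Lee \cite{Lee25} and Shen \cite{She26b} over $\fp$, the range has been extended to the following.

\begin{thm} \label{thm_JLY}
(Jung--Lee--Yu \cite[Theorem 1.5]{JLY26}) If $\al_n=\frac{c\log n}{n}$ with $c>1$ fixed, then $\al_n$-balanced random matrices in $\mf{M}_n(\zp)$ are universal, for each of the three symmetry types.
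\end{thm}

\begin{thm} \label{thm_Shen}
(Shen \cite[Theorem 1.4]{She26c}, for the polynomial $x$) If $n\al_n-\log n\to\infty$, then $\al_n$-balanced random matrices in $\M_n(\zp)$ are universal.
\end{thm}

Lee and Park \cite{LP26} go in another direction and let the balancedness vary with the column. The threshold $\frac{\log n}{n}$ in Theorems \ref{thm_JLY} and \ref{thm_Shen} is sharp in the worst case, because a Bernoulli matrix acquires zero rows there. This leaves open which matrices remain universal below the threshold, and what the law of the cokernel is for those that do not. We study both questions in the range $n\al_n\to\infty$.

The \emph{weight} $|x|$ of a vector is its number of nonzero coordinates, and $x$ is \emph{sparse} if $|x|\le1/\al_n$. Our main result says that sparse kernel vectors modulo $p$ are the only obstruction to universality.

\begin{thm} \label{main thm}
Suppose that $n\al_n\to\infty$ and that $A(n)$ is an $\al_n$-balanced random matrix in $\mf{M}_n(\zp)$, for any of the three symmetry types. Let $\mc{E}_n$ be the event that neither $\ol{A(n)}$ nor its transpose has a nonzero sparse kernel vector. Then for every finitely generated $\zp$-module $\Lambda$,
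\begin{equation} \label{eq_main}
\bP\big(\mc{E}_n \text{ and } \cok(A(n))\cong\Lambda\big)=\bP(\mc{E}_n)\,\nu_n^{0,0}(\Lambda)+o(1).
\end{equation}
Moreover, the following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item The sequence $A(n)$ is universal.
\item $\bP(\mc{E}_n)\to1$.
\item The probability that $\ol{A(n)}$ has the largest rank occurring in $\mf{M}_n(\fp)$ differs by $o(1)$ from the same probability for a uniform element of $\mf{M}_n(\fp)$.
\end{enumerate}
\end{thm}

Theorem \ref{main thm} comes from a statement that allows an unbounded number of sparse kernel vectors. For a square matrix $A$ over $\bZ/p^d\bZ$, the \emph{sparse kernel} $L(A)$ is the module generated by the sparse vectors $x$ with $Ax=0$. We call $A$ \emph{split} if $L(A)$ and $L(A^T)$ are free over $\bZ/p^d\bZ$. For $A$ over $\bZ/p^d\bZ$ or $\zp$, put
$$
a(A)=\dim L(\ol A^T),\qquad b(A)=\dim L(\ol A),\qquad \tau(A)=(a(A),b(A)).
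$$
Let $\nu_{n,d}^{a,b}$ be the law of $\Lambda/p^d\Lambda$ when $\Lambda$ has law $\nu_n^{a,b}$.

\begin{thm} \label{thm_general}
Fix $d\ge1$. Suppose that $n\al_n\to\infty$ and that $A=A(n)$ is an $\al_n$-balanced random matrix in $\mf{M}_n(\bZ/p^d\bZ)$. Let $\mc{F}_{a,b}$ be the event that $A$ is split and $\tau(A)=(a,b)$. Then, with $\Lambda$ running over isomorphism classes of finite $\bZ/p^d\bZ$-modules,
$$
\sum_{a,b}\sum_{\Lambda}\Big|\bP\big(\mc{F}_{a,b}\text{ and }\cok(A)\cong\Lambda\big)-\bP(\mc{F}_{a,b})\,\nu_{n,d}^{a,b}(\Lambda)\Big|\longrightarrow0.
$$
\end{thm}

Every matrix over a field is split, so the case $d=1$ has no side condition.

\begin{cor} \label{cor_fp}
Suppose that $n\al_n\to\infty$ and that $A$ is an $\al_n$-balanced random matrix in $\mf{M}_n(\fp)$. Up to an error $o(1)$ in total variation in the joint law of $\tau(A)$ and $\rank(A)$, the following holds. Given $\tau(A)=(a,b)$, the law of $n-\rank(A)-\max(a,b)$ is the limit as $N\to\infty$ of the law of $N-\rank(U)$. Here $U$ is uniform in $\M_{N\times(N+|a-b|)}(\fp)$, in $\Sym_N(\fp)$, or in $\Alt_N(\fp)$ with $N\equiv n-a\pmod2$, according to the symmetry type.
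\end{cor}

Condition (ii) of Theorem \ref{main thm} can often be checked by a union bound. Part (a) below contains Theorems \ref{thm_JLY} and \ref{thm_Shen}. Part (b) gives models that are universal as soon as $n\al_n\to\infty$.

\begin{cor} \label{cor_threshold}
\begin{enumerate}[label=(\alph*)]
\item If $n\al_n-\log n\to\infty$, then $\al_n$-balanced random matrices in $\mf{M}_n(\zp)$ are universal, for each of the three symmetry types.
\item Let $M(n)\in\mathrm{GL}_n(\zp)$ be deterministic. Let $W(n)\in\M_n(\zp)$ have independent entries, each nonzero modulo $p$ with probability $q_n\le1/2$. If $nq_n\to\infty$, then $M(n)+W(n)$ is universal. When $M(n)$ is the identity and the entries of $W(n)$ lie in $\{0,-1\}$, the condition $nq_n\to\infty$ is also necessary.
\end{enumerate}
\end{cor}

The next theorem includes the Bernoulli matrices used in \cite[Section 5]{JLY26} to show that universality can fail.

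\begin{thm} \label{thm_diluted}
Let $q_n\le1/2$ and $nq_n\to\infty$. Let $A(n)\in\mf{M}_n(\zp)$ have independent defining entries, each a unit with probability $q_n$ and $0$ otherwise. Let $T(n)$ be the torsion subgroup of $\cok(A(n))$, and let $H$ be a finite abelian $p$-group. In (a) and (c), assume that $ne^{-nq_n}\to\lambda\in[0,\infty]$.
\begin{enumerate}[label=(\alph*)]
\item (Non-symmetric case) If $\lambda<\infty$, then $\bP(T(n)\cong H)\to\bE\,\mu_{|N_1-N_2|}(H)$, where $N_1$ and $N_2$ are independent Poisson variables of mean $\lambda$. If $\lambda=\infty$, then $\bP(T(n)=0)\to1$.
\item (Symmetric case) $\bP(T(n)\cong H)\to\mu_{\Sym}(H)$.
\item (Alternating case) As $n\to\infty$ with $n\equiv\epsilon\pmod2$,
$$
\bP(T(n)\cong H)\to\frac{1+e^{-2\lambda}}{2}\,\mu_{\Alt,\epsilon}(H)+\frac{1-e^{-2\lambda}}{2}\,\mu_{\Alt,1-\epsilon}(H).
$$
\end{enumerate}
\end{thm}

\begin{rmk}
Some condition such as splitness is needed in Theorem \ref{thm_general} when $d\ge2$. If $W$ is symmetric, each zero row of $W$ contributes a summand $\bZ/p\bZ$, not a free summand, to the cokernel of $W+p\one_n$. For matrices that are not split, we determine only the rank modulo $p$.
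\end{rmk}

Several special cases and analogues are known. For non-symmetric i.i.d.\ matrices over a finite field with equally likely nonzero values, the rank near the critical window was studied by Balakin \cite{Bal68} and Cooper \cite{Coo00}. Cooper's result on nonsingularity, conditional on the absence of zero rows and columns, is a precursor of \eqref{eq_main}. Over $\mathbb{R}$, the principle that small dependencies account for the corank of a sparse matrix was developed in \cite{CV10, DGM21, GKSS23}. A criterion like (iii) appears in \cite{JKLY26} for Haar matrices with certain patterns of zeros.

Theorems \ref{thm_JLY} and \ref{thm_Shen} rest on the moments of the cokernel, which can diverge below the threshold. We instead delete a bounded random set of rows and the matching columns, and then put them back. Adding rows and columns, with a decoupling estimate for the resulting Schur complement, is a method of Costello--Tao--Vu \cite{CTV06}. Exposure arguments were developed over finite fields and rings by Maples \cite{Map13}, Ferber--Jain--Sah--Sawhney \cite{FJSS23} and Shen \cite{She26a}. These works treat dense matrices, where sparse kernel vectors can be ruled out. Here we show that the sparse kernel is separated from the rest of the kernel by a gap in the weights, and that a random deletion almost never changes it. We can therefore condition on it. The rest of the kernel either has bounded dimension or vanishes on one side, so a Fourier estimate on a group of bounded order suffices.

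Section \ref{Sec2} proves these facts about the sparse kernel. Section \ref{Sec3} reduces the cokernel to that of a matrix of bounded size and computes its law when this matrix is uniform. Section \ref{Sec4} shows that it is nearly uniform and proves Theorem \ref{thm_general}. Theorem \ref{main thm} and Corollary \ref{cor_threshold} are deduced in Section \ref{Sec5}, and Theorem \ref{thm_diluted} in Section \ref{Sec6}.

\section{The sparse kernel} \label{Sec2}

\subsection{Setting} \label{Sub21}
We fix the following notation.
\begin{itemize}
\item $R=\bZ/p^d\bZ$, $\zeta=\exp(2\pi i/p^d)$ and $\kappa=2(1-\cos(\pi/p^d))$.
\item $\al=\al_n$ and $D=n\al\to\infty$. We always take $n$ large. Terms $o(1)$ may depend on $R$ and on integers $k,K$ fixed before $n$, but not on the laws of the entries.
\item $\delta\in(0,1/10]$ is a constant with $(e|R|/\delta)^{\delta}\le e^{1/20}$. Thus at most $e^{n/20}$ vectors of $R^n$ have weight at most $\delta n$.
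\item Matrices in this section have size $m\times m$, where $n-m$ is nonnegative and bounded. ``Sparse'' still means of weight at most $1/\al$. We write $[m]=\{1,\dots,m\}$ and $x_S$ for the restriction of $x$ to $S$. Vectors indexed by a subset are extended by zero.
\end{itemize}
Multiplication by $p^{d-1}$ identifies $\fp^m$ with the $p$-torsion of $R^m$. It preserves supports and carries the action of $\ol A$ to that of $A$. Since $R$ is self-injective, a free submodule of an $R$-module is a direct summand. The module $L(A)$ reduces into $L(\ol A)$ and contains $p^{d-1}L(\ol A)$. Hence, if $L(A)$ is free, it has rank $b(A)$ and reduces onto $L(\ol A)$.

The first lemma collects standard facts; compare \cite[Lemma 4.1]{JLY26}, \cite[Lemma 4.2]{Woo17} and \cite{Odl88}.

\begin{lem} \label{lem_balanced}
Let $\xi$ be a random vector over $R$ with independent $\al$-balanced coordinates.
\begin{enumerate}[label=(\roman*)]
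\item The law of $\xi_i$ is $(1-2\al)\pi_i+2\al\rho_i$, where $\pi_i$ is a probability measure and $\rho_i$ is a mixture of uniform measures on pairs whose difference is a unit.
\item For every vector $x$ and every $r\in R$, we have $\bP(x\cdot\xi=r)\le\frac12(1+e^{-2\al|x|})$ and $|\bE\,\zeta^{x\cdot\xi}|\le e^{-\kappa\al|x|}$.
\item The vector $\ol\xi$ lies in a given affine subspace of codimension $t$ with probability at most $(1-\al)^t$.
\end{enumerate}
\end{lem}

\begin{proof}
Write $\xi_i=h(\omega)$ with $\omega$ uniform in $[0,1)$, in such a way that each residue class modulo $p$ corresponds to a half-open interval of length at most $1-\al$. For $\omega<\al$, the values $h(\omega)$ and $h(\omega+1-\al)$ are then incongruent. Pairing them gives (i).

Thus we may mark each index independently with probability $2\al$, and draw $\xi_i$ from $\rho_i$ if $i$ is marked and from $\pi_i$ otherwise. Given that some index in $\supp(x)$ is marked, $x\cdot\xi=r$ has probability at most $1/2$. This gives the first bound in (ii). The second holds because $|\bE\,\zeta^{x_i\xi_i}|\le1-2\al+2\al\cos(\pi/p^d)$ when $x_i\ne0$. In (iii), some $t$ coordinates of a point of the subspace are functions of the others, and we condition on those others.
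\end{proof}

\subsection{A gap in the weights}
We call $A$ \emph{expanding} if $|Ax|>\delta n$ and $|A^Tx|>\delta n$ whenever $1/\al<|x|\le\delta n$.

\begin{lem} \label{lem_expand}
An $\al$-balanced random matrix in $\mf{M}_m(R)$ is expanding with probability $1-o(1)$.
\end{lem}

\begin{proof}
Fix $x$ with $1/\al<|x|\le\delta n$. In all three models, the coordinates $(Ax)_i$ with $i\notin\supp(x)$ are independent, and there are at least $4n/5$ of them. By Lemma \ref{lem_balanced}(ii), each is nonzero with probability at least $(1-e^{-2})/2>2/5$. Hoeffding's inequality gives $\bP(|Ax|\le n/10)\le\exp(-2(0.22)^2n)\le e^{-n/11}$. The same holds for $A^T$, and there are at most $e^{n/20}$ choices of $x$.
\end{proof}

\begin{lem} \label{lem_gap}
Let $A$ be expanding and let $S\subseteq[m]$ satisfy $|S|\le\delta n$. Then
$$
V_S(A):=\{x: |x|\le\delta n,\ \supp(Ax)\subseteq S\}
$$
is a module, all its elements are sparse, and the union of their supports has at most $2/\al$ elements. In particular $L(A)=V_\emptyset(A)$, and every vector in $\ker A\setminus L(A)$ has weight greater than $\delta n$. The same statements hold for $A^T$, $\ol A$ and $\ol A^T$.
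\end{lem}

\begin{proof}
An element of $V_S(A)$ has $|Ax|\le\delta n$, so it is sparse. The sum of two elements has weight at most $2/\al\le\delta n$, so $V_S(A)$ is a module. A uniformly random element of this module is nonzero at any given point of the union of the supports with probability at least $1/2$. Its weight is at most $1/\al$, which bounds the size of the union. Finally, $A^T$, $\ol A$ and $\ol A^T$ are also expanding.
\end{proof}

\subsection{Deleting rows and columns}
We call $I\subseteq[m]$ \emph{generic} for $A$ if every sparse $x$ with $\supp(Ax)\subseteq I$ satisfies $x_I=0$ and $Ax=0$, and the same holds for $A^T$. This property passes from $A$ to $\ol A$. It does not depend on the $I\times I$ block of $A$: that block does not enter the condition $\supp(Ax)\subseteq I$, and it does not affect $Ax$ when $x_I=0$.

\begin{lem} \label{lem_generic}
\begin{enumerate}[label=(\roman*)]
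\item Let $I$ be generic for $A$, and let $B$ be obtained from $A$ by deleting the rows and columns in $I$. Then $L(A)=L(B)$, $L(A^T)=L(B^T)$ and $\tau(A)=\tau(B)$.
\item Fix $k$. If $A$ is expanding, then a uniformly random $k$-subset of $[m]$ is generic for $A$ with probability $1-O(k/D)$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) A sparse vector in $\ker A$ vanishes on $I$, so it lies in $\ker B$. A sparse vector $x\in\ker B$ has $\supp(Ax)\subseteq I$, so it lies in $\ker A$. The same argument applies to the transposes and to the reductions.

(ii) Take any $t=\lfloor\delta n/k\rfloor$ disjoint $k$-sets $I_1,\dots,I_t$, with union $S$. By Lemma \ref{lem_gap}, $V_S(A)$ is supported on a set $T$ with $|T|\le2/\al$. At most $|T|$ of the sets $I_j$ meet $T$. Suppose that for $s$ values of $j$ there is a sparse $x_j$ with $Ax_j\neq0$ and $\supp(Ax_j)\subseteq I_j$. Then $x_j\in V_S(A)$. The vectors $Ax_j$ have disjoint supports, so they generate a subgroup of $AR^T$ that needs $s$ generators. Since the abelian group $AR^T$ is generated by $|T|$ elements, $s\le|T|$.

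Counting $A^T$ as well, at most $8/\al$ of the sets $I_j$ are not generic. Apply this to the image of a fixed family under a uniformly random permutation of $[m]$. Each $I_j$ is then a uniform $k$-set, so the probability of not being generic is at most $8/(\al t)$.
\end{proof}

\subsection{The rest of the kernel}
Put $\ell(A)=\dim\ker\ol A^T-a(A)$ and $\ell'(A)=\dim\ker\ol A-b(A)$, so that
\begin{equation} \label{eq_index}
\ell'(A)-\ell(A)=a(A)-b(A).
\end{equation}

\begin{prop} \label{prop_tight}
Fix $K\ge1$. For an $\al$-balanced random matrix $A\in\mf{M}_m(R)$,
$$
\bP\big(\max(\ell(A),\ell'(A))>K\text{ and }\min(\ell(A),\ell'(A))\ge1\big)\le2\delta^{-1}p^{-K}+o(1).
$$
\end{prop}

\begin{proof}
Let $\mc{B}$ be the event that $A$ is expanding, $\ell(A)>K$ and $\ell'(A)\ge1$. By transposition and Lemma \ref{lem_expand}, it suffices to show that $\delta\,\bP(\mc{B})\le p^{-K}+o(1)$.

Choose $i\in[m]$ uniformly and independently of $A$. Let $B$ be $A$ without row and column $i$, and let $c$ be column $i$ of $\ol A$ without its diagonal entry. On $\mc{B}$, Lemma \ref{lem_gap} gives a vector $y\in\ker\ol A$, depending only on $A$, with $|y|>\delta n$. If $y_i\ne0$, then $c$ is in the column space of $\ol B$. If $\{i\}$ is generic, then $a(B)=a(A)$. Since $\rank(\ol B)\le\rank(\ol A)$, this gives $\ell(B)\ge\ell(A)-1\ge K$. By Lemmas \ref{lem_expand} and \ref{lem_generic},
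$$
\delta\,\bP(\mc{B})\le\bP\big(B\text{ is expanding},\ \ell(B)\ge K,\ c\in\mathrm{im}\,\ol B\big)+o(1).
$$
Condition on $i$ and on an expanding $B$ with $\ell(B)\ge K$. Choose a $K$-dimensional subspace $U\subseteq\ker\ol B^T$ that meets $L(\ol B^T)$ trivially. Its nonzero vectors have weight greater than $\delta n$, and the coordinates of $c$ are still independent and $\al$-balanced. Lemma \ref{lem_balanced}(ii) gives
\[
\bP(c\in\mathrm{im}\,\ol B)\le\bP(c\perp U)=p^{-K}\sum_{x\in U}\bE\,\zeta^{p^{d-1}x\cdot c}\le p^{-K}+e^{-\kappa\delta D}. \qedhere
\]
\end{proof}

\section{Main term of the distribution} \label{Sec3}

Fix integers $k>K\ge1$ and a $k$-set $I\subseteq[n]$, and put $m=n-k$. Listing the indices in $I$ last, write
$$
A=\begin{pmatrix}B&C\\C'&E\end{pmatrix}\in\mf{M}_n(R),\qquad B\in\mf{M}_m(R),\quad E\in\mf{M}_k(R).
$$
We call $B$ \emph{admissible} if it is expanding and split, and $\ell(B),\ell'(B)\le K$. Until Section \ref{Sub43}, $B$ is admissible unless stated otherwise, and $a,b,\ell,\ell'$ refer to $B$.

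\subsection{Reduction to bounded size}
The following choices depend only on $B$. Let $J$ index a basis of the rows of $\ol B$, and let $J'$ index a basis of its columns. The submatrix $B_{J,J'}$ is invertible. Let $G$ be the $m\times m$ matrix whose $J'\times J$ block is $B_{J,J'}^{-1}$ and whose other entries are zero. Put
$$
V=\{y\in R^m:(By)_J=0\},\qquad V'=\{x\in R^m:(B^Tx)_{J'}=0\}.
$$
Then $R^m=R^{J'}\oplus V=R^J\oplus V'$, and the free modules $V$ and $V'$ reduce onto $\ker\ol B$ and $\ker\ol B^T$. As $B$ is split, $L(B)$ has a free complement of rank $\ell'$ in $V$, and $L(B^T)$ has a free complement of rank $\ell$ in $V'$. Let the columns of $Y$ and of $X$, respectively, be bases of these complements. In the symmetric and alternating cases we take $J=J'$ and $X=Y$, and then $G\in\mf{M}_m(R)$.

Every nonzero vector has a nonzero multiple killed by $p$. The columns of $\ol X$ and $\ol Y$ are kernel vectors that are independent modulo $L(\ol B^T)$ and $L(\ol B)$, respectively. So Lemma \ref{lem_gap} gives
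\begin{equation} \label{eq_dense}
|Xs|>\delta n\quad\text{and}\quad|Ys'|>\delta n\qquad\text{for all nonzero } s\in R^{\ell},\ s'\in R^{\ell'}.
\end{equation}
Define the $(\ell+k)\times(\ell'+k)$ matrix
$$
Q=\begin{pmatrix}B_0&X^TC\\C'Y&E-C'GC\end{pmatrix},\qquad B_0=X^TBY\equiv0\pmod p.
$$
Let $\mc{Q}$ be the set of all matrices of this size with upper left block $B_0$, required to be symmetric or alternating in the corresponding models. Then $Q\in\mc{Q}$.

\begin{prop} \label{prop_reduce}
If $I$ is generic for $A$, then $\cok(A)\cong R^a\times\cok(Q)$.
\end{prop}

\begin{proof}
Consider the bilinear form $(x,y)\mapsto x^TAy$. For $x$, use the basis made of the standard vectors indexed by $J$, the columns of $X$, a basis of $L(B^T)$, and the standard vectors indexed by $I$. For $y$, use $J'$, $Y$, $L(B)$ and $I$ in the same way. By Lemma \ref{lem_generic}(i), $A$ kills $L(B)$ and $A^T$ kills $L(B^T)$. The matrix of the form is therefore
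$$
\begin{pmatrix}B_{J,J'}&0&0&C_{J,I}\\0&B_0&0&X^TC\\0&0&0&0\\C'_{I,J'}&C'Y&0&E\end{pmatrix}.
$$
The $a$ zero rows contribute $R^a$ to the cokernel, and the zero columns contribute nothing. Eliminating with the invertible block $B_{J,J'}$ leaves $Q$.
\end{proof}

\subsection{The uniform model}

\begin{prop} \label{prop_uniform}
Let $Q_0$ be uniform in $\mc{Q}$. The total variation distance between the law of $R^a\times\cok(Q_0)$ and $\nu_{n,d}^{a,b}$ is at most a number $\eta(k,K)$, independent of $n$ and $B$, that tends to $0$ as $k\to\infty$ with $K$ fixed.
\end{prop}

\begin{proof}
Outside an event of probability at most $2p^{K-k}$, the off-diagonal blocks of $Q_0$ have ranks $\ell$ and $\ell'$ modulo $p$. Condition on two such blocks. Invertible operations on the last $k$ rows and the last $k$ columns, depending only on these blocks, bring $Q_0$ to the form
$$
\begin{pmatrix}B_0&\one_\ell&0\\ \pm\one_{\ell'}&U_{11}&U_{12}\\0&U_{21}&U_{22}\end{pmatrix}.
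$$
In the symmetric and alternating cases we use the same operations on rows and on columns. So $(U_{ij})$ is still uniform in $\mf{M}_k(R)$. Since $B_0\equiv0\pmod p$, the upper left square block of size $\ell+\ell'$ is invertible. Its Schur complement is $U_{22}$ minus a matrix of the same symmetry type that is independent of $U_{22}$. Hence $\cok(Q_0)$ is distributed as the cokernel of a uniform $(k-\ell')\times(k-\ell)$ matrix of that type.

In the non-symmetric case, the number of columns minus the number of rows is $a-b$, by \eqref{eq_index}. If $a<b$, the Smith normal form shows that the cokernel is $R^{b-a}$ times the cokernel of the transpose. In the alternating case, $\rank(\ol B)=n-k-a-\ell$ is even, so $k-\ell\equiv n-a\pmod2$. There are finitely many pairs $(\ell,\ell')$ for each $K$, so Theorem \ref{thm_haar} gives the claim in all three cases.
\end{proof}

\section{Error term of the distribution} \label{Sec4}

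\subsection{Two lemmas}
By Lemma \ref{lem_gap}, the set $J^c=[m]\setminus J$ has $b+\ell'\le2/\al+K=o(n)$ elements. So we may fix $S\subseteq J$ with $|S|=\lfloor\delta n/2\rfloor$, and then $|S\cup J^c|\le\delta n$.

\begin{lem} \label{lem_bilinear}
Let $u\in R^{[m]\setminus S}$ and $v\in R^S$ be random vectors whose coordinates are jointly independent and $\al$-balanced. For every nonzero $\theta\in R$ and all functions $g,h$ of absolute value at most $1$,
$$
\big|\bE\,g(u)h(v)\zeta^{\theta u^TGv}\big|^2\le e^{-\kappa\delta D/2}+e^{3-\delta D/2}.
$$
\end{lem}

\begin{proof}
Let $v'$ be an independent copy of $v$. By the Cauchy--Schwarz inequality in $u$, the left side is at most
$$
\bE_u\big|\bE_v\,h(v)\zeta^{\theta u^TGv}\big|^2\le\bE_{v,v'}\big|\bE_u\,\zeta^{\theta u^TG(v-v')}\big|.
$$
Put $w=\ol v-\ol{v'}$ and $y=\ol Gw$. If $|y|>\delta n$, then $\theta G(v-v')$ has at least $\delta n/2$ nonzero coordinates outside $S$. The inner expectation then has absolute value at most $e^{-\kappa\delta D/2}$, by Lemma \ref{lem_balanced}(ii).

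Suppose instead that $|y|\le\delta n$. By the definition of $G$ we have $(\ol By)_J=w$, so $y\in V_{S\cup J^c}(\ol B)$. This space has dimension at most $2/\al$, by Lemma \ref{lem_gap}. Thus $w=(\ol By)_S$ lies in a fixed subspace of $\fp^S$ of dimension at most $2/\al$. Given $v'$, Lemma \ref{lem_balanced}(iii) bounds the probability of this by $(1-\al)^{|S|-2/\al}\le e^{3-\delta D/2}$.
\end{proof}

The second lemma is needed only for symmetric matrices at $p=2$. It lets us assume that the diagonal of $E$ is uniform modulo $2$. Admissibility plays no role in it.

\begin{lem} \label{lem_diagonal}
Let $p=2$, let $A$ be an $\al$-balanced random matrix in $\Sym_n(R)$, and let $I$ be an independent uniform $k$-subset of $[n]$. Write the law of $A_{ii}$ as in Lemma \ref{lem_balanced}(i), so that $\rho_i$ is uniform modulo $2$. Form $A^*$ by replacing $A_{ii}$ with an independent sample from $\rho_i$ for each $i\in I$. Then the laws of $A$ and $A^*$ are at total variation distance $o(1)$.
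\end{lem}

\begin{proof}
To generate the diagonal of $A$, put each index in a set $Z$ independently with probability $2\al$, then sample from $\rho_i$ on $Z$ and from $\pi_i$ off $Z$. The same rule applied to $Z\cup I$ generates the diagonal of $A^*$. For every $T\subseteq[n]$,
$$
\bP(Z\cup I=T)=\frac{\binom{|T|}{k}}{\binom nk(2\al)^k}\,\bP(Z=T).
$$
Since $|Z|/(2D)\to1$ in probability, the fraction evaluated at $T=Z$ tends to $1$ in probability. So the laws of $Z$ and $Z\cup I$ are at total variation distance $o(1)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm_general}: Equidistribution}

\begin{prop} \label{prop_equi}
Fix an admissible $B$. Suppose that the defining entries of $A$ outside $B$ are independent, and that those in $C$ and $C'$ are $\al$-balanced. If $\mf{M}_n=\Sym_n$ and $p=2$, suppose also that each $E_{ii}$ is uniform modulo $2$. Then the law of $Q$ is at total variation distance $o(1)$ from the uniform law on $\mc{Q}$, uniformly in $B$.
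\end{prop}

\begin{proof}
The set $\mc{Q}$ is a coset of a group of bounded order. So it suffices to show that each nontrivial character of this group has expectation $o(1)$. Let $C_j$ be the columns of $C$, and let $C'_i$ be the transposed rows of $C'$. A character evaluated at the three random blocks of $Q$ has the form $\zeta^\Phi$, where
$$
\Phi=\sum_j(Xs_j)\cdot C_j+\sum_i(Ys'_i)\cdot C'_i+\sum_{(i,j)}\theta_{ij}\big(E_{ij}-(C'_i)^TGC_j\big).
$$
The last sum runs over the defining positions of $E$. In the symmetric and alternating cases $C'_i=\pm C_i$, and the second sum is omitted. For a nontrivial character, one of the following holds:
\begin{enumerate}
\item[$(\mc{C}_1)$] all $\theta_{ij}$ vanish, and some $s_j$ or $s'_i$ does not;
\item[$(\mc{C}_2)$] some $\theta_{ij}\ne0$, where $\mf{M}_n=\M_n$ or $i\ne j$;
\item[$(\mc{C}_3)$] $\mf{M}_n=\Sym_n$ and $2\theta_{ii}\ne0$ for some $i$;
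\item[$(\mc{C}_4)$] $\mf{M}_n=\Sym_n$, $p=2$ and $\theta_{ii}=2^{d-1}$ for some $i$.
\end{enumerate}
In case $\mc{C}_1$, \eqref{eq_dense} and Lemma \ref{lem_balanced}(ii) give $|\bE\,\zeta^\Phi|\le e^{-\kappa\delta D}$.

In cases $\mc{C}_2$ and $\mc{C}_3$, put $u=(C'_i)_{[m]\setminus S}$ and $v=(C_j)_S$, taking $j=i$ in case $\mc{C}_3$. These vectors involve disjoint sets of defining entries. Condition on all the other defining entries. Then $\Phi$ is the sum of a function of $u$, a function of $v$, and $\theta u^TGv$. Here $\theta=-\theta_{ij}$ in case $\mc{C}_2$ and $\theta=-2\theta_{ii}$ in case $\mc{C}_3$. Lemma \ref{lem_bilinear} gives $\bE\,\zeta^\Phi=o(1)$.

In case $\mc{C}_4$, the entry $E_{ii}$ enters $\zeta^\Phi$ only through the factor $(-1)^{E_{ii}}$. This factor has mean zero and is independent of the rest.
\end{proof}

\subsection{Proof of Theorem \ref{thm_general}: Conclusion} \label{Sub43}
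For each $(a,b)$, let $\mc{X}_{a,b}$ be a set of isomorphism classes of $R$-modules, which may depend on $n$. For $A\in\mf{M}_n(R)$ with $\tau(A)=(a,b)$, put
$$
\psi(A)=\one_{A\text{ split}}\big(\one_{\cok(A)\in\mc{X}_{a,b}}-\nu_{n,d}^{a,b}(\mc{X}_{a,b})\big).
$$
For a suitable choice of these sets, the sum in Theorem \ref{thm_general} equals $2\,\bE\,\psi(A)$. Fix $k>K\ge1$ and write $\psi=\psi_1+\psi_2$, where $\psi_1$ is supported on $|a-b|>K$ and $\psi_2$ on $|a-b|\le K$.

\emph{The case $|a-b|>K$.} This occurs only for $\M_n$, and \eqref{eq_index} gives $\max(\ell(A),\ell'(A))>K$. Outside the event in Proposition \ref{prop_tight} we therefore have $\min(\ell(A),\ell'(A))=0$. Then $\ol A$ has corank $f=\max(a,b)$, so $\cok(A)$ is generated by $f$ elements. If $A$ is split, one of $\ker A$ and $\ker A^T$ contains a copy of $R^f$. Both kernels are isomorphic to $\cok(A)$ by the Smith normal form, so $\cok(A)\cong R^f$. Also $\nu_{n,d}^{a,b}(R^f)=\mu_{|a-b|}(0)\ge1-p^{-K}$. Hence
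$$
\bE|\psi_1(A)|\le(2\delta^{-1}+1)p^{-K}+o(1).
$$

\emph{The case $|a-b|\le K$.} Let $I$ be a uniform $k$-subset of $[n]$, independent of $A$. If $\mf{M}_n=\Sym_n$ and $p=2$, let $A^*$ be as in Lemma \ref{lem_diagonal}. Otherwise let $A^*=A$. Then $\bE\,\psi_2(A)=\bE\,\psi_2(A^*)+o(1)$. The two matrices agree outside the $I\times I$ block. So they have the same block $B$, and $I$ is generic for one exactly when it is generic for the other.

Given $I$, the matrix $B$ is $\al$-balanced. Thus, outside an event of probability at most $2\delta^{-1}p^{-K}+o(1)$, the set $I$ is generic, $B$ is expanding, and $B$ avoids the event in Proposition \ref{prop_tight}. Assume these three properties. By Lemma \ref{lem_generic}(i), $\tau(A^*)=\tau(B)=:(a,b)$, and $A^*$ is split exactly when $B$ is. By \eqref{eq_index} and the third property, $|a-b|\le K$ holds exactly when $\ell(B),\ell'(B)\le K$. Proposition \ref{prop_reduce} now shows that $\psi_2(A^*)$ equals
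$$
\Psi:=\one_{B\text{ admissible}}\big(\one_{R^a\times\cok(Q)\in\mc{X}_{a,b}}-\nu_{n,d}^{a,b}(\mc{X}_{a,b})\big),
$$
where $(a,b)=\tau(B)$ and $Q$ is formed from $A^*$.

The variable $\Psi$ is defined whether or not the three properties hold. Conditioning only on $I$ and $B$, Propositions \ref{prop_uniform} and \ref{prop_equi} give $|\bE\,\Psi|\le\eta(k,K)+o(1)$. Since $|\psi_2|,|\Psi|\le1$, the two cases together yield
$$
\limsup_{n\to\infty}|\bE\,\psi(A)|\le\eta(k,K)+(6\delta^{-1}+1)p^{-K}.
$$
Letting $k\to\infty$ and then $K\to\infty$ proves Theorem \ref{thm_general}. \qed

\section{The criterion and sharp thresholds} \label{Sec5}

We first pass from $R$ to $\zp$. Call $A\in\mf{M}_n(\zp)$ \emph{liftable} if $L(\ol A)$ is spanned by reductions of sparse vectors $x\in\zp^n$ with $Ax=0$, and the same holds for $A^T$.

\begin{lem} \label{lem_lift}
Suppose that $n\al_n\to\infty$ and that $A=A(n)$ is $\al_n$-balanced in $\mf{M}_n(\zp)$. Let $\Pi$ be a set of pairs such that $\bP(\tau(A)\in\Pi\text{ and $A$ is not liftable})\to0$. Then, with $\Lambda$ running over finitely generated $\zp$-modules,
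$$
\sum_{(a,b)\in\Pi}\sum_\Lambda\Big|\bP\big(\tau(A)=(a,b),\ \cok(A)\cong\Lambda\big)-\bP\big(\tau(A)=(a,b)\big)\,\nu_n^{a,b}(\Lambda)\Big|\longrightarrow0.
$$
\end{lem}

\begin{proof}
Fix $d$ and let $A_R$ be the reduction of $A$ modulo $p^d$. Suppose that $A$ is liftable, $A_R$ is expanding and $\tau(A)=(a,b)$. Sparse kernel vectors lifting a basis of $L(\ol A)$ generate a free direct summand of $L(A_R)$ of rank $b$. By Lemma \ref{lem_gap}, the $p$-torsion of $L(A_R)$ consists of sparse kernel vectors, so it has dimension at most $b$. The summand is therefore all of $L(A_R)$. The same holds for the transpose, so $A_R$ is split.

The lifts also show that $\cok(A)$ has free rank at least $\max(a,b)$. In the alternating case this free rank has the parity of $n$. In every case it is at least the number $f$ in the definition of $\nu_n^{a,b}$.

Let $\Lambda=\zp^f\times H$ with $p^{d-1}H=0$. By the previous paragraph, $\cok(A)\cong\Lambda$ if and only if $\cok(A_R)\cong\Lambda/p^d\Lambda$. Also $\nu_n^{a,b}(\Lambda)=\nu_{n,d}^{a,b}(\Lambda/p^d\Lambda)$. By Lemma \ref{lem_expand} and Theorem \ref{thm_general}, the part of the sum over these $\Lambda$ tends to $0$.

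Since $\mu_u(0)\to1$ as $u\to\infty$, these $\Lambda$ have mass at least $1-\gamma_d$ under every $\nu_n^{a,b}$, where $\gamma_d\to0$ as $d\to\infty$. Comparing total masses, the rest of the sum is at most $2\gamma_d+o(1)$. Now let $d\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main thm}]
The event $\mc{E}_n$ is $\{\tau(A)=(0,0)\}$, and on it $A$ is trivially liftable. Lemma \ref{lem_lift} with $\Pi=\{(0,0)\}$ gives \eqref{eq_main}. Hence (ii) implies (i).

Let $\epsilon=1$ if $\mf{M}_n=\Alt_n$ with $n$ odd, and $\epsilon=0$ otherwise. The matrix $\ol A$ has the largest possible rank $n-\epsilon$ exactly when $\cok(A)\cong\zp^\epsilon$. For a Haar matrix this has probability $w_n+o(1)$, where $w_n=\nu_n^{0,0}(\zp^\epsilon)\ge\prod_{i\ge1}(1-p^{-i})$. So (i) implies (iii).

If $(a,b)\ne(0,0)$, then $\nu_{n,1}^{a,b}(\fp^\epsilon)=0$ unless $\epsilon=a=1$. In that case it equals $\mu_{\Alt,0}(0)=(1-1/p)w_n$. Theorem \ref{thm_general} with $d=1$ gives
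$$
\bP\big(\rank(\ol A)=n-\epsilon\big)\le w_n\Big(1-\frac{1-\bP(\mc{E}_n)}{p}\Big)+o(1).
$$
So (iii) implies (ii).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor_threshold}]
We check condition (ii). By transposition, it is enough to consider right kernel vectors. Let $x\in\fp^n$ have weight $s$, where $1\le s\le1/\al$. For $t=\al s\le1$, the first bound in Lemma \ref{lem_balanced}(ii) is $e^{-t}\cosh t\le e^{-t(1-t/2)}\le e^{-t/2}$. Note also that $(n-s)\al\ge D-1$.

(a) Using the $n-s$ rows outside $\supp(x)$, the expected number of kernel vectors of weight $s$ is at most
$$
\Big(\frac{epn}{s}\exp\big(-(D-1)(1-\al s/2)\big)\Big)^s.
$$
The base is at most $e^3pne^{-D}$ if $s\le n/D^2$, and at most $epD^2e^{-(D-1)/2}$ otherwise. Both bounds tend to $0$, so the sum over $s$ does too.

(b) The matrix $M+W$ is $\al$-balanced with $\al=q_n$. Put $j=\min(s,|\ol Mx|)\ge1$. If $\ol Wx=-\ol Mx$, then $j$ specified coordinates of $\ol Wx$ are nonzero, and each is so with probability at most $s\al$. Using the other rows as well,
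$$
\bP(\ol Wx=-\ol Mx)\le(s\al)^je^{-s(D-1)/2}.
$$
For given $s$ and $j$ there are at most $(pn)^j/j!$ such vectors $x$. Indeed, $x$ has weight $j$ if $j=s$; if $j<s$, then $x$ is determined by $\ol Mx$, which has weight $j$. So the expected number of nonzero sparse kernel vectors is at most
$$
\sum_{s\ge1}e^{-s(D-1)/2}\sum_{j=1}^s\frac{(psD)^j}{j!}\le\sum_{s\ge1}\big(epDe^{-(D-1)/2}\big)^s=o(1).
$$

For the last assertion, suppose that $nq_n\to D_0<\infty$ along a subsequence. If $D_0>0$, the number of zero columns of $\one_n+W$ is binomial with mean tending to $D_0e^{-D_0}$. The cokernel is then infinite with probability bounded away from $0$. If $D_0=0$, the expected number of directed cycles in the support of $W$ is at most $\sum_{s\ge1}(nq_n)^s=o(1)$. With probability tending to $1$, the matrix $W$ is then nilpotent and the cokernel is trivial. Universality fails in both cases.
\end{proof}

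\section{Inside and below the critical window} \label{Sec6}

Let $A=A(n)$ and $q=q_n$ be as in Theorem \ref{thm_diluted}. Then $A$ is $\al$-balanced with $\al=q$, and $D=nq$. The next lemma is a count of small dependencies of the kind made in \cite{CV10, DGM21}.

\begin{lem} \label{lem_count}
Let $2\le s\le1/q$ and $h\in\{s-1,s\}$. Let $\mc{B}_{s,h}$ be the event that, for some set $T$ of $s$ columns, no row has exactly one nonzero entry in $T$ and at least $h$ rows have two or more. Then
$$
\bP(\mc{B}_{s,h})\le n^{s-h}\Big(e^2(1+D)^2\exp\big(-(D-2)(1-q)^{s-1}\big)\Big)^s.
$$
\end{lem}

\begin{proof}
Fix $T$, and choose $h$ rows with two or more nonzero entries in $T$. Suppose that $j$ of them have their index in $T$. The $T\times T$ block then has at least $2j$ nonzero entries, and hence at least $j$ nonzero defining entries. This has probability at most $(s^2q)^j/j!$.

The entries $A_{it}$ with $i\notin T$ and $t\in T$ are independent of one another and of that block. A union bound over the other $h-j$ chosen rows gives a factor $(ns^2q^2)^{h-j}/(h-j)!$. At least $n-2s$ rows outside $T$ remain, and each has exactly one nonzero entry in $T$ with probability $sq(1-q)^{s-1}$. Summing over $j$ and $T$,
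$$
\bP(\mc{B}_{s,h})\le\frac{n^s}{s!}\cdot\frac{(s^2q(1+D))^h}{h!}\,\exp\big(-(n-2s)sq(1-q)^{s-1}\big).
$$
It remains to use $s^{2h}/(s!\,h!)\le e^{2s}$ and $(n-2s)q\ge D-2$.
\end{proof}

\begin{prop} \label{prop_liftable}
With probability $1-o(1)$, the matrix $A$ is liftable. If $D=\log n+O(1)$, then with probability $1-o(1)$, $a(A)$ is the number of zero rows and $b(A)$ is the number of zero columns.
\end{prop}

\begin{proof}
Again it suffices to treat the right kernel. Every vector in $\ker\ol A$ is a sum of kernel vectors of minimal support, each supported inside its own support. So $L(\ol A)$ is spanned by the sparse kernel vectors of minimal support. Let $x$ be one of these, with support $T$ of size $s$. If $s=1$, the corresponding column of $A$ is zero, and $x$ lifts.

Let $s\ge2$. The columns of $\ol A$ in $T$ have rank $s-1$, so at least $s-1$ rows are nonzero on $T$. Nonzero entries are units and $\ol Ax=0$, so no row has exactly one nonzero entry in $T$. Thus $\mc{B}_{s,s-1}$ occurs. If $\mc{B}_{s,s}$ does not occur, exactly $s-1$ rows of $A$ are nonzero on $T$. They define a surjection $\zp^T\to\zp^{s-1}$, whose kernel reduces onto the kernel modulo $p$. So $x$ lifts to a kernel vector of $A$ supported on $T$.

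For $s\le1/q$ we have $(1-q)^{s-1}\ge1/e$. Lemma \ref{lem_count} therefore gives $\sum_s\bP(\mc{B}_{s,s})=o(1)$, which proves the first claim. If $D=\log n+O(1)$, it also gives $\bP(\mc{B}_{2,1})\le n^{-1+o(1)}$ and $\sum_{s\ge3}\bP(\mc{B}_{s,s-1})\le n^{1-3/e+o(1)}=o(1)$. So only $s=1$ occurs, with probability $1-o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_diluted}]
By Proposition \ref{prop_liftable}, Lemma \ref{lem_lift} applies with $\Pi$ the set of all pairs. Write $(a,b)=\tau(A)$. Up to $o(1)$, the probability that $T(n)\cong H$ is
$$
\bE\,\mu_{|a-b|}(H),\qquad\mu_{\Sym}(H),\qquad\bE\,\mu_{\Alt,\,(n-a)\bmod2}(H)
$$
in the three models, respectively. This proves (b). For (a) and (c) we need the law of $a-b$ and the parity of $a$.

If $\lambda=0$, then $\bP(a=b=0)\to1$ by the proof of Corollary \ref{cor_threshold}(a).

Let $0<\lambda<\infty$. Then $D=\log n+O(1)$, so $a$ and $b$ count the zero rows and columns with probability $1-o(1)$. In the non-symmetric model, $i$ given rows and $j$ given columns all vanish with probability $(1-q)^{(i+j)n-ij}\sim(\lambda/n)^{i+j}$. By the method of factorial moments, $(a,b)$ converges in law to $(N_1,N_2)$. In the alternating model, $i$ given rows vanish with probability $(1-q)^{in-i(i+1)/2}\sim(\lambda/n)^i$. So $a$ converges to a Poisson variable of mean $\lambda$, which is even with probability $(1+e^{-2\lambda})/2$.

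Finally let $\lambda=\infty$, so that $D\le\log n$ for large $n$. Let $Z$ be the number of zero rows. Then $\bE Z\sim ne^{-D}\to\infty$. Two given rows both vanish with probability at most $(1-q)^{-1}$ times the product of their separate probabilities. Hence $Z/\bE Z\to1$ in $L^2$.

Choose $i\in[n]$ uniformly and independently of $A$. Form $A'$ by setting row $i$ of $A$ to zero, and also column $i$ in the alternating model. The law of $A'$ has density $Z/\bE Z$ with respect to the law of $A$. So the two laws are at total variation distance $o(1)$. By Lemmas \ref{lem_expand} and \ref{lem_generic}, $\{i\}$ is generic for $\ol A$ with probability $1-o(1)$. Assume that it is.

In the non-symmetric model, a sparse $y$ satisfies $\ol{A'}y=0$ if and only if $\supp(\ol Ay)\subseteq\{i\}$, that is, if and only if $\ol Ay=0$. So $b(A')=b(A)$. The left sparse kernel of $\ol{A'}$ is generated by the $i$-th standard vector and the sparse left kernel vectors of $\ol A$, all of which vanish at $i$. So $a(A')=a(A)+1$. The law of $a-b$ is therefore within $o(1)$ of its translate by $1$ in total variation. By telescoping, $\sup_u\bP(a-b=u)\to0$. Thus $|a-b|\to\infty$ in probability, and $\bE\,\mu_{|a-b|}(0)\to1$.

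In the alternating model, Lemma \ref{lem_generic}(i) gives $a(A')=a(A)+1$. Hence $\bP(a\text{ is even})\to1/2$, which completes the proof.
\end{proof}

\begin{rmk}
Except for symmetric matrices at $p=2$, the proofs of Theorems \ref{main thm} and \ref{thm_general} use the independence of the diagonal entries but not their balancedness. Lemma \ref{lem_count} needs only that each diagonal entry is nonzero with probability at most $q$. So for odd $p$, Theorem \ref{thm_diluted}(b) also holds for the adjacency matrix of the Erd\H{o}s--R\'enyi graph $G(n,q_n)$, whenever $q_n\le1/2$ and $nq_n\to\infty$.
\end{rmk}

\end{document}
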